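\documentclass{article}
\usepackage[hmargin=3.2cm,vmargin=3.2cm,a4paper]{geometry}
\usepackage{mathtools,amssymb,amsthm,wrapfig,tikz}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\LPoA}{\textsf{LPoA}}
\newcommand{\SPoA}{\textsf{SPoA}}
\newcommand{\PoA}{\textsf{PoA}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\D}{\mathcal{D}}

\title{\bfseries The Price of Misjudged Ties in Congestion Games\\ with Limited Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the $k$-lookahead outcomes of Groenland and Sch\"afer, a player may be wrong about how his successors break ties. We ask how much this can cost in symmetric network congestion games with non-negative, non-decreasing delays. On extension-parallel graphs, both greedy and subgame-perfect outcomes are known to minimize the maximum cost of a player. We show that $k$-lookahead outcomes lose a factor of exactly $k$ in the worst case. If the lookahead depends on the player, the exact factor is the largest number of lookahead windows that contain a common player. For the total cost and polynomial delays of degree at most $p$ with non-negative coefficients, ties raise the Sequential Price of Anarchy on these graphs from $\Theta(p/\log p)$ to exactly $2^p$.

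On series-parallel graphs we compare the maximum cost with the largest cost that occurs in a Nash equilibrium. With $n$ players, the worst-case ratio is $2$ for $k=2$, but $\Theta(n)$ for every fixed $k\ge3$. For all $3\le k\le n$ it is $(n-k+1)2^k$ up to a factor $O(\sqrt k)$. For subgame-perfect outcomes it is $2^n$ up to a factor $O(\log n)$.
\end{abstract}

\section{Introduction}

\begin{wrapfigure}{r}{2.6cm}
\centering
\begin{tikzpicture}
\small
\node[circle,fill,scale=0.4,label=below:$o$] (o) at (0,0) {};
\node[circle,fill,scale=0.4] (v) at (0,1.2) {};
\node[circle,fill,scale=0.4,label=above:$d$] (d) at (0,2.4) {};
\draw[->,thick] (o) -- node[left] {$a$} (v);
\draw[->,thick] (v) -- node[right] {$s$} (d);
\draw[->,thick] (v) to[bend left=55] node[left] {$\ell$} (d);
\draw[->,thick] (o) to[bend right=65] node[right] {$m$} (d);
\end{tikzpicture}
\end{wrapfigure}

Two travellers need to get from $o$ to $d$. The ferry $m$ takes an hour. The bridge $a$ takes no time if one of them uses it, and an hour if both do. Behind the bridge there is a direct road $s$, which takes no time, and a detour $\ell$, which takes an hour. Player 1 decides first. Once he is on the bridge, player 2 is indifferent between $m$ and $as$. Suppose player 1 expects that player 2 will answer $as$ with $as$, and $a\ell$ with $m$. This expectation is consistent with subgame perfection, and it makes the detour an optimal choice. If player 1 is right, both arrive after one hour, and no outcome gets both there sooner. If he is wrong, his trip takes two hours.

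Groenland and Sch\"afer \cite{GS} use this graph, with other travel times, to introduce \emph{$k$-lookahead outcomes}. Each player solves the game formed by himself and his $k-1$ successors, and plays his action in some subgame-perfect outcome of it. They point out that this notion, unlike subgame perfection, does not require anyone to foresee how ties are broken. The two-hour trip is a $2$-lookahead outcome, but not a subgame-perfect outcome.

For symmetric games on extension-parallel graphs, the results in \cite{GS} show that the maximum cost of a player is optimal in three cases: if $k=1$, if the outcome is subgame-perfect, and, for every $k$, if the game has no ties. The example lies outside all three. \emph{How much can be lost when players look ahead and misjudge ties?} Does the loss depend only on the lookahead, or do the mistakes of many players add up? We answer these questions for extension-parallel and series-parallel graphs.

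\paragraph{Our model.}
We use the model of \cite{GS}, for symmetric network congestion games with non-negative, non-decreasing delays. Following a suggestion made there, we also allow each player $t$ his own lookahead $k_t$. He then \emph{sees} himself and the next $k_t-1$ players. The \emph{overlap} $\kappa$ is the largest number of players who see one and the same player. A common lookahead $k\le n$ has overlap $k$.

\paragraph{Our results.}
\begin{enumerate}
\item On extension-parallel graphs, the worst-case $k$-Lookahead Price of Anarchy for the egalitarian (maximum) cost is exactly $k$, for every number $n\ge k$ of players. For any given lookaheads $k_1,\dots,k_n$ it is exactly $\kappa$. Thus $n$-lookahead outcomes can be $n$ times worse than every subgame-perfect outcome, while one farsighted player among myopic ones costs at most a factor $2$. (Section~\ref{sec:egal}.)

\item For the utilitarian (total) cost, we determine the worst-case Sequential Price of Anarchy on extension-parallel graphs for every class of delays that contains the constants. For polynomials of degree at most $p\ge1$ with non-negative coefficients it is $2^p$. Without ties it is $4/3$ for $p=1$ and grows as $\Theta(p/\log p)$ \cite{Fot,GS}. For the same polynomials, the worst-case $k$-Lookahead Price of Anarchy is $\min\{k,2^p\}$ up to a factor $O(p)$. (Section~\ref{sec:util}.)

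\item On series-parallel graphs, we compare the maximum cost with the largest cost in any Nash equilibrium. The worst-case ratio is $1$ for $k=1$ and $2$ for $k=2$. From $k=3$ on the mistakes add up: the ratio is $\Omega((n-k+1)2^k/\sqrt k)$ and $O((n-k+1)2^k)$. Correct predictions are no longer a remedy either. For subgame-perfect outcomes the ratio is $\Omega(2^n/\log n)$ and $O(2^n)$. (Section~\ref{sec:sp}.)
\end{enumerate}
The lower bounds in 1 and 3 use step functions as delays, and those in 3 use networks of exponential size.

\paragraph{Related work.}
The closest work is \cite{GS}. We rely on several of its results, which are collected in Proposition~\ref{prop:known}. To our knowledge, the only earlier bounds specific to these graph classes for anticipating players in games with ties are its bounds for subgame-perfect outcomes.

The Sequential Price of Anarchy is due to Paes Leme et al.\ \cite{PST}. Correa et al.\ \cite{CJKU} show that it is unbounded for the total cost in symmetric games with linear delays on general networks. For scheduling on $m$ unrelated machines, upper bounds exponential in $n$ are proved in \cite{BFMM,PST}, and Chen and Xu \cite{CX} prove an upper bound of $O(2^k\min\{mk,n\})$ under limited lookahead. Our upper bounds in Section~\ref{sec:sp} use a similar doubling recursion, with Rosenthal's potential in place of the makespan. Our lower bounds use an idea familiar from finitely repeated games \cite{BK,Smith}: a small threat at the end of a game supports larger threats earlier on. Punishment by successors also drives the construction in \cite{CJKU}. In our setting the main difficulty is that a deviating player can destroy the tie on which the threats rest.

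For the total cost of Nash equilibria on series-parallel graphs, Hao and Michini bound the Price of Anarchy by $2$ for affine delays \cite{HM1} and by $2^{p+1}-1$ for degree $p$ \cite{HM2}. As a by-product, Lemma~\ref{lem:price} lowers the second bound to $2^p$.

\section{Lookahead outcomes and threats}

We fix notation, recall the known results that we need, and prove two lemmas that are used throughout.

\paragraph{Congestion games.}
A \emph{symmetric network congestion game (SNCG)} $G$ has players $1,\dots,n$, each of whom chooses an $o,d$-path in a directed multigraph. Each arc $r$ has a non-decreasing delay function $d_r:\mathbb N\to\mathbb R_{\ge0}$. For a sequence $A$ of paths, the \emph{load} $x(A)_r$ is the number of its paths that contain $r$, and player $i$ pays $c_i(A)=\sum_{r\in A_i}d_r(x(A)_r)$. The \emph{egalitarian} cost is $W_A=\max_ic_i(A)$ and the \emph{utilitarian} cost is $SC(A)=\sum_ic_i(A)$. Equilibria are always pure.

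A \emph{series-parallel graph (SP-graph)} is built from single arcs by series and parallel compositions. It is \emph{extension-parallel (an EP-graph)} if it can be built so that one of the two parts in every series composition is a single arc. We write $\theta_j$ for the delay function with $\theta_j(x)=0$ for $x<j$ and $\theta_j(x)=1$ for $x\ge j$.

The \emph{entry cost} of player $t$ is $e_t(A)=c_t(A_1,\dots,A_t)\le c_t(A)$. Rosenthal's potential \cite{Ros}, given by $\Phi(A)=\sum_r\sum_{j=1}^{x(A)_r}d_r(j)$, satisfies
\begin{equation}\label{eq:pot}
\Phi(A)=\sum_te_t(A)\qquad\text{and}\qquad c_i(A)=\Phi(A)-\Phi(A_{-i}),
\end{equation}
where $A_{-i}$ is $A$ without its $i$th path.

\paragraph{Lookahead outcomes.}
By symmetry we may let the players move in the order $1,\dots,n$. A \emph{history} $h$ lists the paths of the first $|h|$ players, and $A_{<t}=(A_1,\dots,A_{t-1})$. The subgame $G_h$ is the SNCG with $n-|h|$ players and delays $y\mapsto d_r(y+x(h)_r)$. We write $G_h^j$ for the same game with $j$ players. A \emph{subgame-perfect outcome (SPO)} is the sequence of paths played in a subgame-perfect equilibrium.

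\begin{definition}
Let $\kk=(k_1,\dots,k_n)$ be a vector of positive integers and let $T_t=\min\{t+k_t-1,n\}$. An outcome $A$ is a \textbf{$\kk$-lookahead outcome} if, for every $t$, the path $A_t$ is the first action of some SPO of $G_{A_{<t}}^{T_t-t+1}$. Player $t$ \textbf{sees} player $u$ if $t\le u\le T_t$. The \textbf{overlap} of $\kk$ is $\kappa=\max_u|\{t:t\text{ sees }u\}|$.
\end{definition}

For $\kk=(k,\dots,k)$ with $k\le n$ these are the $k$-lookahead outcomes of \cite{GS}, and $\kappa=k$. We call $1$-lookahead outcomes \emph{greedy}. Every SPO is an $n$-lookahead outcome. For either social cost, the \emph{$k$-Lookahead Price of Anarchy} ($k$-\LPoA) is the largest cost of a $k$-lookahead outcome divided by the optimal cost. The \emph{Sequential Price of Anarchy} (\SPoA) and the \emph{Price of Anarchy} (\PoA) use SPOs and Nash equilibria instead. Suprema of ratios are taken over games with a positive denominator.

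\paragraph{Greedy costs.}
The \emph{opportunity cost} $O_A=\min_P\sum_{r\in P}d_r(x(A)_r+1)$ is the least entry cost available after $A$.

\begin{proposition}\label{prop:known}
The following hold for every SNCG on an SP-graph.
\begin{enumerate}
\item Every greedy outcome maximizes $O_A$ and minimizes $\Phi(A)$ over all outcomes $A$ \textup{\cite[Lemma 14 and Proposition 16]{GS}}.
\item Every greedy outcome is a Nash equilibrium \textup{\cite{FKS}}.
\item On an EP-graph, every Nash equilibrium \textup{\cite{EFM}} and every SPO \textup{\cite[Theorem 20]{GS}} has optimal egalitarian cost.
\end{enumerate}
\end{proposition}

Let $w_j=w_j(G)$ be the entry cost of the $j$th player under greedy play, and let $w_0=0$. By part 1, $w_j$ does not depend on how ties are broken. Since delays are non-decreasing, $w_0\le w_1\le\cdots$. Part 1 also gives
\begin{equation}\label{eq:w}
w_j(G_h)\le w_{|h|+j}(G)\qquad\text{and}\qquad \min_{A_1,\dots,A_j}\Phi(A_1,\dots,A_j)=w_1+\dots+w_j .
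\end{equation}
We write $\Phi^*=w_1+\dots+w_n$. In a Nash equilibrium $A$ we have $c_i(A)\le O_{A_{-i}}\le w_n$, and the last greedy player pays exactly $w_n$. Hence $w_n$ is the largest cost that occurs in a Nash equilibrium. On EP-graphs it is also the optimal egalitarian cost.

\begin{lemma}\label{lem:account}
Let $G$ be an SNCG on an SP-graph and let $\kk$ have overlap $\kappa$. If an outcome $A$ satisfies $e_t(A)\le w_{T_t}+\varepsilon_t$ for all $t$, then
\[
\Phi(A)\le\Phi^*+(\kappa-1)w_n+\sum_t\varepsilon_t\qquad\text{and}\qquad W_A\le\kappa w_n+\sum_t\varepsilon_t .
\]
\end{lemma}
\begin{proof}
Every player is seen by at most $\kappa-1$ players other than himself, so
\[
\sum_{t=1}^n(w_{T_t}-w_t)=\sum_{u=1}^n(w_u-w_{u-1})\,|\{t:t<u\le T_t\}|\le(\kappa-1)w_n .
\]
With \eqref{eq:pot} this gives the first inequality. By \eqref{eq:w}, $\Phi(A_{-i})\ge\Phi^*-w_n$. Therefore $c_i(A)\le\Phi(A)-\Phi^*+w_n$, which gives the second.
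\end{proof}

\paragraph{Threats.}
The \emph{threat value} of a game is
\[
V(G)=\min_Q\ \max_{C\text{ an SPO of }G_Q}c_1(Q,C),
\]
where $Q$ ranges over all paths, and $C$ is empty if $n=1$. We verify subgame perfection with the following standard observation.

\begin{lemma}\label{lem:step}
An outcome $(P,B)$ is an SPO of $G$ if and only if $B$ is an SPO of $G_P$ and $c_1(P,B)\le V(G)$. Hence $A$ is an SPO if and only if $c_t(A)\le V(G_{A_{<t}})$ for all $t$. In some SPO, player 1 pays exactly $V(G)$.
\end{lemma}
\begin{proof}
A subgame-perfect equilibrium with outcome $(P,B)$ induces an SPO $C^Q$ in each $G_Q$, with $C^P=B$ and $c_1(P,B)\le c_1(Q,C^Q)$. This proves necessity. For sufficiency, follow $P$ by an equilibrium of $G_P$ with outcome $B$, and follow each $Q\ne P$ by an equilibrium of $G_Q$ that is worst for player 1. The second statement follows by induction. For the third, take $Q$ and $C$ that attain $V(G)$.
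\end{proof}

\section{Extension-parallel graphs}

\subsection{Egalitarian cost}\label{sec:egal}

Our first theorem gives the exact loss for every choice of lookaheads.

\begin{theorem}\label{thm:ep}
Let $\kk=(k_1,\dots,k_n)$ have overlap $\kappa$. In every $n$-player SNCG on an EP-graph, every $\kk$-lookahead outcome $A$ satisfies $W_A\le\kappa\min_BW_B$. There is such a game with $\min_BW_B=1$ and a $\kk$-lookahead outcome $A$ with $W_A=\kappa$.
\end{theorem}
\begin{proof}
Let $h=A_{<t}$ and $j=T_t-t+1$. The path $A_t$ starts an SPO of $G_h^j$, and in this SPO nobody pays more than $w_j(G_h)$ by Proposition~\ref{prop:known}. So by \eqref{eq:w},
\begin{equation}\label{eq:entry}
e_t(A)\le w_j(G_h)\le w_{T_t}.
\end{equation}
The upper bound follows from Lemma~\ref{lem:account} with $\varepsilon_t=0$.

For the lower bound, let $u$ be a player who is seen by $t_1<\dots<t_\kappa=u$. Let $\Gamma_1$ be a single arc $a_1$. For $2\le j\le\kappa$, let $\Gamma_j$ be an arc $a_j$ followed by the parallel composition of $\Gamma_{j-1}$ and an arc of delay $0$. The network is $\Gamma_\kappa$ in parallel with an arc $m$ of constant delay $1$. The arc $a_\kappa$ has delay $\theta_u$, and $a_j$ has delay $\theta_j$ for $j<\kappa$. The paths are $m$ and $P_1,\dots,P_\kappa$, where $P_j$ contains $a_i$ exactly for $i\ge j$.

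The optimal egalitarian cost is $1$. Indeed, all players can take $m$, and if nobody does, then $a_\kappa$ has load $n\ge u$. Define $A$ by letting player $t_j$ take $P_j$, the other players before $u$ take $P_\kappa$, and the players after $u$ take $m$. Then $a_\kappa$ has load $u$ and $a_j$ has load $j$ for $j<\kappa$. So player $t_1$ pays $\kappa$. It remains to justify each move.

\emph{Players on $P_\kappa$.} In any subgame, with any number of players, always choosing $P_\kappa$ is a subgame-perfect equilibrium. A deviation to $P_j$ adds arcs without changing the final load of $a_\kappa$, and a deviation to $m$ costs $1$, which is at least the delay of $a_\kappa$.

\emph{Players on $m$.} After player $u$, every path has entry cost at least $1$. So $(m,\dots,m)$ is an SPO of the game that such a player solves, by Lemma~\ref{lem:step}.

\emph{Player $t=t_j$ with $j<\kappa$.} Here $t<u\le T_t$, and all earlier players use $a_\kappa$. The game that $t$ solves has threat value at least $1$: the arc $m$ costs $1$, and after any other path all successors may take $P_\kappa$, which brings the load of $a_\kappa$ to $T_t\ge u$. Now let $t$ take $P_j$, let $t+1,\dots,u-1$ take $P_\kappa$, and let $u,\dots,T_t$ take $m$. Then $a_\kappa$ has load $u-1$ and $a_j,\dots,a_{\kappa-1}$ have load $j$. So player $t$ pays $1$ and players $t+1,\dots,u-1$ pay $0$. The remaining players pay $1$ and have no path of smaller entry cost. By Lemma~\ref{lem:step} this is an SPO, and it starts with $P_j$.
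\end{proof}

\begin{corollary}\label{cor:k}
For all $1\le k\le n$, the largest egalitarian $k$-\LPoA\ of an $n$-player SNCG on an EP-graph is exactly $k$.
\end{corollary}

In the construction, $\kappa-1$ players each expect player $u$ to settle his tie in favour of $m$, and all of them are wrong. The example in the introduction is the case $n=k=2$.

\subsection{Utilitarian cost}\label{sec:util}

For the utilitarian cost, ties are harmful even when they are predicted correctly. Let $\D$ be a class of delay functions that contains all non-negative constants. Define
\[
\gamma(\D)=\sup\Big\{\frac yx\Big(1-\frac{d(y)}{d(x+1)}\Big): d\in\D,\ x,y\in\mathbb N,\ 1\le y\le x,\ d(x+1)>0\Big\}\in[0,1].
\]
This is an integer version of the parameter of Correa, Schulz and Stier-Moses \cite{CSS}, with $d(x+1)$ in place of $d(x)$. The last step of the next proof follows their argument.

\begin{lemma}\label{lem:price}
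In an SNCG on an SP-graph with delays in $\D$, every outcome $B$ satisfies $SC(B)\ge(1-\gamma(\D))\,nw_n$.
\end{lemma}
\begin{proof}
Suppose the arcs of an SP-graph have lengths $g_r\ge0$ and every path has length at least $\lambda\ge0$. Then there are prices $\pi_r\in[0,g_r]$ under which every path has price exactly $\lambda$. This follows by induction. A single arc gets price $\lambda$. In a parallel composition, use $\lambda$ for both parts. In a series composition, write $\lambda=\lambda_1+\lambda_2$, where $\lambda_i\ge0$ is at most the length of a shortest path in part $i$.

Let $x$ be the load vector of a greedy outcome, and let $y=x(B)$. The greedy outcome has opportunity cost $w_{n+1}\ge w_n$, so we may take $g_r=d_r(x_r+1)$ and $\lambda=w_n$. Then $\sum_rx_r\pi_r=\sum_ry_r\pi_r=nw_n$. We claim that
\[
y_r(\pi_r-d_r(y_r))\le\gamma(\D)\,x_r\pi_r
\]
for every arc with $y_r\ge1$. If $y_r>x_r$ or $\pi_r=0$, the left side is at most $0$. Otherwise it is at most $y_r\pi_r(1-d_r(y_r)/d_r(x_r+1))$, and the definition of $\gamma(\D)$ applies. Summing gives $nw_n-SC(B)\le\gamma(\D)nw_n$.
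\end{proof}

\begin{theorem}\label{thm:util}
Let $\D$ contain all non-negative constants. The supremum of the utilitarian \SPoA\ over SNCGs on EP-graphs with delays in $\D$ is $1/(1-\gamma(\D))$, read as $\infty$ if $\gamma(\D)=1$.
\end{theorem}
\begin{proof}
Every SPO $A$ has $SC(A)\le nw_n$ by Proposition~\ref{prop:known}, so Lemma~\ref{lem:price} gives the upper bound.

Fix $d\in\D$ and integers $1\le y\le x$ with $\lambda:=d(x+1)>0$. Take $M$ branches in parallel with an arc $m$ of constant delay $\lambda$. Branch $i$ is an arc $b_i$ of delay $d$, followed by two parallel arcs $s_i$ and $\ell_i$ of constant delays $0$ and $\lambda-d(x)$. There are $n=Mx+1$ players. Call a history \emph{regular} if it avoids $m$ and puts load at most $x$ on every $b_i$.

We show by backward induction on $|h|$ that $V(G_h)\ge\lambda$ for regular $h$. The arc $m$ costs $\lambda$, and a path through an arc $b_i$ that already has load $x$ costs at least $\lambda$. Any other path, say through $b_i$, leads to a longer regular history. Let the successors then fill every $b_j$ up to load $x$ using the paths $b_js_j$, and let the last player take $b_is_i$. Each of them moves at a regular history and pays at most $\lambda$. By Lemma~\ref{lem:step} this is an SPO of the subgame, and in it $b_i$ has delay $\lambda$. This completes the induction.

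Now put $x$ players on each path $b_i\ell_i$ and the last player on $m$. Everybody moves at a regular history and pays $\lambda$, so this is an SPO. Compare it with the outcome that has $y$ players on each $b_is_i$ and all others on $m$. We get
\begin{equation}\label{eq:lower}
\SPoA\ge\Big(1-\frac{My}{Mx+1}\Big(1-\frac{d(y)}{d(x+1)}\Big)\Big)^{-1}.
\end{equation}
Let $M\to\infty$ and take the supremum over $d$, $x$ and $y$.
\end{proof}

\begin{corollary}
Consider SNCGs on EP-graphs whose delays are polynomials of degree at most $p\ge1$ with non-negative coefficients. The supremum of the utilitarian \SPoA\ is $2^p$. The supremum of the utilitarian $k$-\LPoA\ lies between $\frac12\min\{k,2^p\}$ and $(p+1)\min\{k,2^p\}$.
\end{corollary}
\begin{proof}
Consider a term in the definition of $\gamma$. If $2y\ge x+1$, then $d(y)/d(x+1)\ge2^{-p}$. Otherwise $y/x\le1/2$. In both cases the term is at most $1-2^{-p}$, and equality holds for $d(z)=z^p$ and $x=y=1$. So $\gamma=1-2^{-p}$.

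With the same $d,x,y$ and $M=k-1$, the game in \eqref{eq:lower} has $k$ players, so its SPOs are $k$-lookahead outcomes. The ratio is $k2^p/(k-1+2^p)\ge\frac12\min\{k,2^p\}$.

For the upper bound, let $A$ be a $k$-lookahead outcome and $B$ any outcome. By \eqref{eq:entry} and Lemma~\ref{lem:account}, $\Phi(A)\le k\Phi^*\le k\,SC(B)$. By \eqref{eq:entry} and Lemma~\ref{lem:price}, $\Phi(A)\le nw_n\le2^pSC(B)$. Finally, $SC(A)\le(p+1)\Phi(A)$, because $x^{q+1}\le(q+1)\sum_{j=1}^xj^q$ for $q\ge0$.
\end{proof}

Every Nash equilibrium on an SP-graph has utilitarian cost at most $nw_n$. For these polynomials, Lemma~\ref{lem:price} therefore also gives $\PoA\le2^p$ on SP-graphs.

\section{Series-parallel graphs}\label{sec:sp}

On SP-graphs, Nash equilibria need not have optimal egalitarian cost \cite{EFM}. To isolate the effect of anticipation we keep the benchmark $w_n$, the largest cost in a Nash equilibrium. Let $R(k,n)$ be the supremum of $W_A/w_n$ over all $n$-player SNCGs on SP-graphs and all their $k$-lookahead outcomes $A$. Define $R_{\mathrm{SPO}}(n)$ in the same way for SPOs. On EP-graphs the corresponding values are $k$ and $1$. Since $w_n\ge\min_BW_B$, our lower bounds also hold for the egalitarian $k$-\LPoA\ and \SPoA.

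\subsection{Subgame-perfect outcomes}

\begin{theorem}\label{thm:spo}
For $n\ge3$,
\[
\frac{2^{n-3}}{\lceil\log_2(n+1)\rceil}\le R_{\mathrm{SPO}}(n)\le2^{n-2}.
\]
\end{theorem}

The upper bound rests on the next lemma. Let $v_1=1$ and $v_j=2^{j-2}$ for $j\ge2$, so that $v_j=v_1+\dots+v_{j-1}$ for $j\ge2$.

\begin{lemma}\label{lem:double}
Every $n$-player SNCG $G$ on an SP-graph has $V(G)\le v_nw_n$.
\end{lemma}
\begin{proof}
We use induction on $n$, the case $n=1$ being clear. Let $P$ have entry cost $w_1$, let $B$ be any SPO of $G_P$, and let $A=(P,B)$. For $t\ge2$, Lemma~\ref{lem:step}, the induction hypothesis and \eqref{eq:w} give $e_t(A)\le c_t(A)\le v_{n-t+1}w_n$. Hence $\Phi(A)\le w_1+v_nw_n$. Since $\Phi(A_{-1})\ge w_1$, we obtain $c_1(A)\le v_nw_n$ from \eqref{eq:pot}.
\end{proof}

\paragraph{The amplifier.}
Each lower bound in this section uses a \emph{core} graph, which supplies ties, in series with an \emph{amplifier}. The amplifier consists of $N=n2^n$ blocks in series. Each block has $n$ parallel arcs of delay $\theta_2$, so every player finds an unused arc in every block.

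A player \emph{hits} an earlier player $\tau$ with \emph{strength} $\mu\in\{0,1,2,\dots\}$ if he joins $\tau$ in $\mu$ blocks in which $\tau$ is still alone (in all such blocks, if fewer are left) and takes unused arcs in the other blocks. A move is \emph{clean} if it takes an unused arc in every block. A clean move counts as a hit of strength $0$, and it changes nobody's cost in the amplifier.

Suppose that, after an arbitrary history containing $\tau$, all further players hit $\tau$. None of them is joined by a later player, so each pays at most the strength of his own hit in the amplifier. Player $\tau$ pays at least the minimum of $N$ and the total strength. All lower bounds that we claim for such costs are below $N$.

In the first core, the last player is indifferent after every history in which nobody has incurred a prohibitive cost.

\begin{proof}[Proof of Theorem~\ref{thm:spo}]
By Lemmas~\ref{lem:step} and~\ref{lem:double} and by \eqref{eq:w}, player $t$ pays at most $v_{n-t+1}w_n\le2^{n-2}w_n$ in any SPO.

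For the lower bound, let $D=\lceil\log_2(n+1)\rceil$ and choose $n+1$ distinct binary strings of length $D$. The core is their prefix tree, with one arc for each non-empty prefix and with all leaves identified. It is an EP-graph with $n+1$ paths of $D$ arcs each. An arc that lies on $\nu$ of these paths has delay $0$ at loads below $\nu$, delay $1$ at load $\nu$, and delay $N$ at larger loads.

Call a history \emph{proper} if its core paths are distinct. Repeating a core path costs at least $N$. After a proper history, an unused core path has entry cost between $1$ and $D$. Hence $1\le w_n\le D$. For core paths let $\Delta(P,Q)=|P\setminus Q|=|Q\setminus P|$. If the $n$ players take distinct core paths and $Z$ is left over, then the player on $P$ pays $\Delta(P,Z)$ in the core. In particular, after a proper history, both unused paths (with a clean move) are best responses for the last player.

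For each set $S$ of at least three core paths we define two members $f(S)$ and $z(S)$. If $|S|=3$, consider the first position at which the three strings do not all agree. It shows that we can write $S=\{P,P',Q\}$ with
\[
\Delta(P,P')+1\le\Delta(P,Q)=\Delta(P',Q).
\]
Fix such a labelling and put $f(S)=P$ and $z(S)=P'$. If $|S|>3$, let $f(S)$ be a path $P\in S$ that minimizes $\Delta(P,z(S\setminus\{P\}))$, and put $z(S)=z(S\setminus\{f(S)\})$.

\smallskip
\emph{Claim.} Let $h$ be a proper history after which $j\ge2$ players remain, let $S$ be its set of $j+1$ unused core paths, and let $\tau$ be a player in $h$. Then $G_h$ has an SPO in which the players take the $j$ paths of $S\setminus\{z(S)\}$ and all hit $\tau$, with total strength $2^{j-2}$.
\smallskip

Let $j=2$ and $S=\{P,P',Q\}$ as above. If the first mover takes $P$ or $P'$, the last player may leave $Q$ over. If he takes $Q$, then $P$ or $P'$ is left over. If he repeats a path, he pays at least $N$. So $V(G_h)\ge\Delta(P,Q)$. Let him take $P$ and hit $\tau$ with strength $1$, and let the last player take $Q$ cleanly. The first mover pays at most $\Delta(P,P')+1\le V(G_h)$, so this is an SPO.

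Let $j\ge3$. Suppose the first mover takes $P\in S$, with any route through the amplifier. The claim for $j-1$, with him as the target, gives a continuation in which he pays at least $\Delta(P,z(S\setminus\{P\}))+2^{j-3}$. Repeating a path costs at least $N\ge D+2^{j-3}$. Therefore
\begin{equation}\label{eq:tree}
V(G_h)\ge\Delta(f(S),z(S))+2^{j-3}.
\end{equation}
Let him take $f(S)$ and hit $\tau$ with strength $2^{j-3}$, and continue with the SPO that the claim provides for $j-1$ and the target $\tau$. He pays at most the right side of \eqref{eq:tree}, so this is an SPO. Its total strength is $2^{j-2}$, which proves the claim.

The derivation of \eqref{eq:tree} does not involve $\tau$, so it also applies to the empty history. Thus $V(G)\ge2^{n-3}$, and by Lemma~\ref{lem:step} player 1 pays at least this much in some SPO.
\end{proof}

\subsection{Limited lookahead}

By Lemma~\ref{lem:double}, a player with lookahead $k\ge2$ never expects to pay more than $2^{k-2}w_n$. For $k\ge3$, what he actually pays is not bounded by any function of $k$ times $w_n$.

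\begin{theorem}\label{thm:sp}
Let $n\ge k$. Then $R(1,n)=1$, $R(2,n)=2$ and $(n-1)/2\le R(3,n)\le n+1$. For $k\ge4$ and $q=\lfloor k/2\rfloor-1$,
\[
\frac{n-k+1}{4}\binom{2q}{q}\le R(k,n)\le2^{k-1}+(n-k)(2^{k-2}-1).
\]
\end{theorem}

Since $\binom{2q}{q}=\Theta(2^k/\sqrt k)$, the two sides differ by a factor $O(\sqrt k)$. For the lower bounds we give the core a bypass $m$. The first $n-k+1$ players all take it, so each of them finds the same ties intact, and the same threat can be used again. We say that an arc of delay $\theta_i$ and load $x$ has $\max\{i-1-x,0\}$ \emph{free slots}.

\begin{lemma}\label{lem:three}
For $n\ge3$, $R(3,n)\ge(n-1)/2$.
\end{lemma}
\begin{proof}
Put two stages in series. The first has parallel arcs $a,b$ of delay $\theta_2$. The second has parallel arcs $a'$ of delay $\theta_2$ and $b'$ of constant delay $1$. The core is this graph in parallel with an arc $m$ of constant delay $2$. The greedy costs are $0,1,2,2,\dots$, so $w_n=2$.

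Let $t\le n-2$, suppose that all earlier players took $m$, and consider the game of players $t,t+1,t+2$. Player $t+2$ has a best response that is clean and avoids $m$. In a stage without free slots he may take either arc. We distinguish two cases for the move of $t$, whatever his route through the amplifier.

\emph{Player $t$ takes $m$.} The threat value for $t+1$ is at least $1$: the arcs $m$ and $b'$ cost at least $1$, and on $a'$ he may be joined by $t+2$. Let $t+1$ take $aa'$ and hit $t$ with strength $\mu\in\{0,1\}$, and let $t+2$ take $bb'$ cleanly. For both values of $\mu$ this is an SPO of the subgame. For $\mu=1$, player $t$ pays at least $3$.

\emph{Player $t$ avoids $m$.} By symmetry he uses $a$, and each stage has at most one free slot left. The threat value for $t+1$ is at least $2$. Indeed, $m$ costs $2$, and in each stage he either pays $1$ on entry or takes the last free slot, where $t+2$ may join him. Let $t+1$ take $ba'$ and hit $t$ with strength $1$, and let $t+2$ take $aa'$ cleanly. Player $t+1$ pays at most $2$, so this is an SPO of the subgame. Player $t$ pays at least $3$.

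So the threat value for $t$ is at least $3$. He may therefore take $m$ and hit player 1 with strength $1$ (or move cleanly, if $t=1$), expecting the continuation with $\mu=0$. Let players $1,\dots,n-2$ do so, and complete this to a $3$-lookahead outcome. Player 1 pays at least $2+(n-3)=n-1$.
\end{proof}

\begin{lemma}\label{lem:four}
For $n\ge k\ge4$ and $q=\lfloor k/2\rfloor-1$, $R(k,n)\ge\frac{n-k+1}{4}\binom{2q}{q}$.
\end{lemma}
\begin{proof}
Let $K=\binom{2q-1}{q}=\frac12\binom{2q}{q}$. The core has three parallel arcs: $a$ and $b$ of delay $\theta_{q+1}$, and $m$ of constant delay $L=1+\lfloor K/2\rfloor$. The first $2q$ greedy players enter at cost $0$ and all others at cost $1$, so $w_n=1$.

We consider games $G_h^j$ with $|h|+j\le n$. The \emph{state} $(\alpha,\beta)$ of such a game gives the numbers of free slots on $a$ and $b$ after $h$. The game is \emph{crowded} if $j>\alpha+\beta$. Taking a free slot in a crowded game leads to a crowded game, and every game in state $(0,0)$ with $j\ge1$ is crowded.

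\smallskip
\emph{Claim 1.} A crowded game has threat value at least $1$. For each $r\in\{a,b\}$ it has an SPO in which all moves are clean and $r$ ends with delay $1$.
\smallskip

We use induction on $j$. A first mover who does not take a free slot pays at least $1$. If he takes one, then by induction his arc may end with delay $1$. So the threat value is at least $1$. Now let the players fill the free slots and let the rest take $r$, all cleanly. Each moves in a crowded game and pays at most $1$, so this is an SPO.

\smallskip
\emph{Claim 2.} Let $G_h^j$ be crowded with $1\le\alpha+\beta\le2q-1$, let $\tau$ be a player in $h$, and let $r\in\{a,b\}$. Suppose that $\alpha\beta>0$ or that $r$ has no free slot. Then there is an SPO in which $r$ ends with delay $1$ and all players hit $\tau$, with total strength at least $\binom{\alpha+\beta}{\alpha}$.
\smallskip

We use induction on $\alpha+\beta$. If $\alpha\beta=0$, then all free slots are on the arc other than $r$. Let the first $\alpha+\beta$ players take them, each hitting $\tau$ with strength $1$, and let the rest take $r$ cleanly. Everybody pays at most $1$, so this is an SPO by Claim 1. Its total strength is at least $1=\binom{\alpha+\beta}{\alpha}$.

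Let $\alpha\beta>0$, and put
\[
C_a=\binom{\alpha+\beta-1}{\alpha-1},\qquad C_b=\binom{\alpha+\beta-1}{\alpha},\qquad\mu=\min\{C_a,C_b\}.
\]
Since $C_a+C_b=\binom{\alpha+\beta}{\alpha}\le K$, we have $1+\mu\le L$. If the first mover takes $s\in\{a,b\}$, the induction hypothesis applies with him as the target and with $s$ as the designated arc. It makes him pay at least $1+C_s$. If he takes $m$, he pays at least $L$. So the threat value is at least $1+\mu$.

Let him take the arc with more free slots, or $r$ if $\alpha=\beta$, and hit $\tau$ with strength $\mu$. Afterwards both arcs have a free slot, unless $\alpha=\beta=1$, in which case $r$ has none. So the induction hypothesis applies to $\tau$ and $r$. Since $C_a/C_b=\alpha/\beta$, it gives a continuation of total strength at least $\max\{C_a,C_b\}$. The first mover pays at most $1+\mu$, so we obtain an SPO. Its total strength is at least $C_a+C_b$, which proves Claim 2.

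\smallskip
Now let $t\le n-k+1$ and suppose that all earlier players took $m$. Player $t$ solves a game in state $(q,q)$ with $k\ge2q+2$ players. If he takes $a$ or $b$, Claim 2 makes him pay at least $1+K$. If he takes $m$, the remaining game is still crowded. Let player $t+1$ then take $a$ cleanly, and continue as in Claim 2 with target $t$ and $r=a$. Player $t+1$ pays at most $1$, so this is an SPO of the remaining game by Claim 1. In it, player $t$ pays at least $L+K$. Hence the threat value for $t$ is at least $1+K=L+\lceil K/2\rceil$.

Player $t$ may therefore take $m$ and hit player 1 with strength $\lceil K/2\rceil$ (or move cleanly, if $t=1$), expecting a clean continuation from Claim 1. Let players $1,\dots,n-k+1$ do so, and complete this to a $k$-lookahead outcome. Player 1 pays at least $L+(n-k)\lceil K/2\rceil\ge(n-k+1)K/2$.
\end{proof}

The network in this proof is just a series of bundles of parallel arcs.

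\begin{proof}[Proof of Theorem~\ref{thm:sp}]
The lower bounds are Corollary~\ref{cor:k} and Lemmas~\ref{lem:three} and~\ref{lem:four}. For the upper bounds, let $A$ be a $k$-lookahead outcome and let $j_t=T_t-t+1=\min\{k,n-t+1\}$. By Lemmas~\ref{lem:step} and~\ref{lem:double} and by \eqref{eq:w},
\[
e_t(A)\le v_{j_t}w_{T_t}\le w_{T_t}+(v_{j_t}-1)w_n .
\]
We have $\sum_t(v_{j_t}-1)=(n-k)(v_k-1)+2^{k-1}-k$. Lemma~\ref{lem:account} now gives
\[
W_A\le\big(2^{k-1}+(n-k)(v_k-1)\big)w_n,
\]
which is the stated bound for each $k$.
\end{proof}

\section{Future work}

Our bounds for series-parallel graphs are not tight. A factor $O(\log n)$ remains in Theorem~\ref{thm:spo} and a factor $O(\sqrt k)$ in Theorem~\ref{thm:sp}. In our constructions, both losses come from having to keep a tie alive while players deviate. We do not know whether they can be avoided.

On extension-parallel graphs, the exact utilitarian $k$-\LPoA\ for polynomial delays is left open. So is the egalitarian $k$-\LPoA\ for affine delays, to which the step functions of Theorem~\ref{thm:ep} do not apply.

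\end{document}
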